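# Counting Catalysts: Tight Bounds for Polynomial Equations of Lossless Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer with $n$ filters of dimension $m$ can be pruned without loss when one of its filters vanishes. Jung and Lee express this condition by quadratic equations with $n$ auxiliary variables, called catalysts. We determine how far this number can be reduced. Consider systems of real polynomial equations of fixed degree $d\ge2$ that express the vanishing of at least $r\le n/2$ filters. The least number of catalysts, plus one, has order
$$r\cdot\min\{(n/r)^{1/(d-1)},\ (nm/r)^{1/d}\}.$$
The lower bound allows any number of equations, an arbitrary constraint on the catalysts alone, and an error of $(4dnm)^{-5}$ on a ball of radius two. In the original setting $d=2$, $r=1$, the order is $\min\{n,\sqrt{nm}\}$. Thus batch normalization scales need only $\Theta(\sqrt n)$ catalysts, while filters with $m\ge n$ need $\Theta(n)$. When $n\ge3$ and $m$ is sufficiently large in terms of $n$, the minimum for an exact quadratic description is precisely $n-1$, which Catalyst attains after normalization.

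## 1 Introduction

Structured pruning removes rows $F_1,\dots,F_n$ of a weight matrix $W\in\mathbb R^{n\times m}$. Jung and Lee [1] start from the *pruning-invariant set* $X_{tgt}$ of matrices with a zero row. Polynomial equations in $W$ alone need degree $n$ to define it. They therefore extend the parameter space by a diagonal matrix $D$ and prove
$$X_{tgt}=\{W:\ DW=0\text{ for some diagonal }D\ne0\}$$
[1, Theorem 3.3]. The norm of $DW$ is their Catalyst regularizer.

This construction pays $n$ variables to lower the degree from $n$ to $2$. One variable is redundant, since we may require $\operatorname{tr}D=1$. It is much less clear whether the others are needed. A single real variable can name the pruned filter. Real equations can also use positivity: the one equation $\|F_i\|^2=0$ removes $m$ dimensions. The standard lower-bound method, counting connected components, only shows that about $\log n$ variables are necessary.

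We find the correct order for every fixed degree. The answer depends on the filter dimension $m$, which plays no role in the count of [1].

- **Narrow filters allow fewer catalysts.** For $m=1$, the batch normalization setting of most experiments in [1], quadratic equations with $O(\sqrt n)$ catalysts define $X_{tgt}$ exactly.
- **The improvement stops there.** Equations of fixed degree $d$ need order $\min\{n^{1/(d-1)},(nm)^{1/d}\}$ catalysts for large $n$, even if a small inverse-polynomial error is allowed. We also obtain the tight order for pruning $r\le n/2$ filters.
- **Catalyst is exactly optimal for very wide filters.** If $n\ge3$ and $m\ge m_0(n)$, no system of quadratic equations defines $X_{tgt}$ with $n-2$ catalysts.

## 2 Related Works

### 2.1 Auxiliary variables for sparsity

Complementarity formulations of cardinality constraints use one auxiliary variable per coordinate [2, 3], and Catalyst is a group version of this idea. The locator polynomial of decoding theory [4] uses one variable per permitted nonzero entry. Arranging the input in a grid gives square-root savings in Boolean encodings of cardinality constraints [5, 6]. Our constructions combine grids with locator polynomials.

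For Boolean inputs, the product of $n$ variables has a quadratization with $\lceil\log_2n\rceil-1$ auxiliary variables, and this is optimal [7]. Our results show that expressing the vanishing of a product of *real* variables by quadratic equations costs exponentially more.

### 2.2 Algebraic lower bounds

The closest earlier bound that we know comes from component counting in the style of Ben-Or [8]. For $m=1$, a generic $r$-dimensional affine subspace contains $\binom nr$ vectors with $r$ zero entries. For exact descriptions with $k$ unconstrained auxiliary variables, the Milnor–Thom bound then gives $\binom nr\le(2d)^{k+r}$. This yields $k=\Omega_d(r\log(n/r))$ when $n/r$ is large. It has the right order when $r$ is a small constant fraction of $n$, but is only logarithmic for $X_{tgt}$. We replace the logarithm by the optimal power.

Counting monomials to limit the image of a polynomial map is the method of Shoup and Smolensky [9] and Raz [10]. Multiplying by additional monomials is the idea behind Kayal's shifted partial derivatives [11]. We apply these ideas to the *normal directions* of the pruning-invariant set, which we reach through the penalty proof of the Lagrange multiplier rule [12].

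## 3 Theoretical Aspects

Section 3.1 defines the model. Section 3.2 gives the trade-off between degree and catalysts, and Section 3.3 gives the exact count for wide filters.

### 3.1 Problem formulation: lifts of the pruning-invariant set

All norms are Euclidean unless marked otherwise. For $T\subseteq[n]$, let $H_T=\{W:F_i=0\text{ for all }i\in T\}$. Put
$$X_r=\bigcup_{|T|=r}H_T,\qquad s=n-r.$$
Thus $X_r$ consists of the matrices with at most $s$ nonzero filters, and $X_1=X_{tgt}$.

**Definition 3.1.** A *system of degree $d$ with $k$ catalysts* consists of an arbitrary set $K\subseteq\mathbb R^k$ and a finite list $f$ of real polynomials of total degree at most $d$ in $(W,z)\in\mathbb R^{n\times m}\times\mathbb R^k$. We call $z$ a *witness* for $W$ if $z\in K$ and $f(W,z)=0$.

1. The system is an *exact lift* of $X_r$ if the matrices with a witness are exactly those in $X_r$.
2. It is an *$\epsilon$-lift* if, among matrices of norm at most $2$, every member of $X_r$ has a witness, and every matrix with a witness is within distance $\epsilon$ of $X_r$.

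An exact lift is an $\epsilon$-lift for every $\epsilon$. The definition covers the zero set of every regularizer that is a norm of a polynomial map. Catalyst has $f=DW$, $K=\{D\ne0\}$, $d=2$ and $k=n$.

### 3.2 The cost of an equation of lossless pruning

**Theorem 3.2.** *Let $d\ge2$, $m\ge1$ and $1\le r\le n/2$, and put*
$$\Psi=r\cdot\min\{(n/r)^{1/(d-1)},\ (nm/r)^{1/d}\}.$$

1. *$X_r$ has an exact lift of degree $d$ with $K=\mathbb R^k$ and $k\le(2d+4)\Psi$.*
2. *Every $\epsilon$-lift of $X_r$ of degree $d$ with $\epsilon\le(4dnm)^{-5}$ satisfies $k+1\ge c_d\Psi$, where $c_d>0$ depends only on $d$.*

Part (1) is proved in Section 4. Part (2) follows from an explicit inequality.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2(2),*
$$\Big(\frac kr+6m\Big)^d\ \ge\ \frac{nm}{161\,r}.$$

The idea is as follows. Near most points of $X_r$, we can replace $f$ by $O(k+rm)$ equations. Every normal vector at such a point is then close to a combination of their gradients. The pairs (point, normal vector) therefore lie near the image of a low-degree map with few parameters besides $W$. These pairs support too many independent polynomials for this to happen when $k$ is small. Appendix A gives the proof.

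### 3.3 Exact optimality for wide filters

**Theorem 3.4.** *For every $n\ge3$ there is $m_0(n)$ such that, for $m\ge m_0(n)$, the least number of catalysts in an exact quadratic lift of $X_{tgt}$ is $n-1$. More generally, if $r\ge1$, $s\ge2$ and $m\ge m_0(s+1)$, the least number for $X_r$ is $s$.*

A wide filter can be forced to vanish in two ways. Linear equations may be switched on by the catalysts, or a quadratic form in the filter may be stored in them. The first imposes an affine equation on the witnesses for other filters. The second uses one of their degrees of freedom. Appendix B shows that these costs add. The assumption $n\ge3$ is necessary, since $F_1\otimes F_2=0$ uses no catalysts.

## 4 Implementation of the Upper Bound

### 4.1 An example for batch normalization

Arrange $n=ab$ scalar filters as $x_{ij}$, with $i\in[a]$ and $j\in[b]$. Impose
$$u_i(u_i-1)=0,\qquad \sum_iu_i=1,\qquad y_j=\sum_iu_ix_{ij},\qquad v_jy_j=0,\qquad\sum_jv_j=1.$$
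The vector $u$ selects a row of the grid, $y$ copies it, and $v$ applies Catalyst to the copy. This is an exact quadratic lift of $X_{tgt}$ with $a+2b$ catalysts. For $2048$ channels it uses $128$.

### 4.2 Selecting several filters

**Lemma 4.1.** *For integers $r,a\ge1$ and $d\ge2$, there are equations of degree at most $d$ in $(d-1)ra$ variables, and polynomials $u_1,\dots,u_{ra^{d-1}}$ of degree at most $d-1$ in these variables, with the following property. The values of $u$ on the real solutions are exactly the $0/1$ vectors with $r$ ones.*

*Proof.* Take $r$ complete $a$-ary trees of depth $d-1$, and give their nodes distinct real labels $\alpha_v$. For each level $l\in[d-1]$, let the $ra$ coefficients of a univariate polynomial $p_l$ of degree less than $ra$ be variables. Put $u_v=1$ at the roots. For a node $v$ at level $l$, define $u_v=u_{\mathrm{parent}(v)}\,p_l(\alpha_v)$, which has degree $l$. Impose
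$$u_v\,(p_l(\alpha_v)-1)=0\quad\text{at every non-root node},\qquad\sum_{v\text{ leaf}}u_v=r.$$
Each $u_v$ is either zero or equal to the value at its parent. Hence the leaves carry a $0/1$ vector with $r$ ones.

Conversely, given $r$ leaves, mark them, their ancestors and all roots. Each level has at most $r$ marked nodes, and these have at most $ra$ children. Choose $p_l$ by interpolation to be $1$ on the marked children and $0$ on the unmarked children of the marked nodes at level $l-1$. Then $u_v$ is the indicator of being marked, and all equations hold. ∎

### 4.3 Proof of Theorem 3.2(1)

Let $\nu=n/r$. We may pad the layer with fixed nonzero filters, since this does not change which filters vanish.

Suppose first that $m\ge\nu^{1/(d-1)}$, so that $\Psi=r\nu^{1/(d-1)}$. Take $a=\lceil\nu^{1/(d-1)}\rceil$ and pad to $ra^{d-1}$ filters. Add the equations $u_iF_i=0$ to those of Lemma 4.1. This is an exact lift with at most $2(d-1)\Psi$ catalysts.

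Otherwise $\theta=(\nu m)^{1/d}$ exceeds $m$, and $\Psi=r\theta$. Take $a=\lceil\theta\rceil$ and $b=\lceil\theta/m\rceil$, so that $ra^{d-1}b\ge n$. Pad to $ra^{d-1}$ blocks of $b$ filters, and select $r$ blocks by Lemma 4.1. Let $\beta(i)$ be the block of filter $i$, and give the filters distinct real labels $\alpha_i$.

Introduce vectors $y_0,\dots,y_{2rb-1}\in\mathbb R^m$ and the coefficients of a monic polynomial $q(x)=\sum_jq_jx^j$ of degree $rb-r$. Impose
$$y_l=\sum_iu_{\beta(i)}\alpha_i^lF_i\quad(0\le l<2rb),\qquad\sum_jq_jy_{j+l}=0\quad(0\le l<rb).$$
These equations have degree at most $d$. After substitution, the second group says that $\sum_i\alpha_i^lq(\alpha_i)F_i=0$ for $l<rb$, where $i$ runs over the $rb$ selected filters. The Vandermonde matrix is invertible, so this is equivalent to $q(\alpha_i)F_i=0$ for every selected $i$.

Such a $q$ exists exactly when at least $r$ selected filters vanish. Any $r$ filters lie in some $r$ blocks, so the lift is exact. Since $a\le2\theta$ and $bm\le2\theta$, the number of catalysts is at most $(d-1)ra+3rbm\le(2d+4)\Psi$. ∎

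## 5 Discussion

Our bounds concern the algebraic description on which Catalyst is built. We make no claim that the smaller lifts share the bifurcation dynamics studied in [1], or that they train better. We have not optimized the constants, and our value of $m_0(n)$ is very large.

An inequality involving $W$ fits Definition 3.1 at the cost of one slack variable. Some such cost is unavoidable for a lower bound. If inequalities were free, $X_{tgt}$ would be described by $\|F_i\|^2\le(z_1-iz_2)^2$ for all $i\in[n]$, with $K$ the union of the lines $z_1=iz_2$.

The tolerance in Theorem 3.2(2) must also shrink polynomially. Every matrix of norm at most $2$ is within $2/\sqrt n$ of $X_{tgt}$, so that tolerance requires no catalysts.

## 6 Conclusion

For every fixed degree, we have determined the order of the number of catalysts in polynomial equations for pruning up to half of a layer. For the quadratic equation of lossless pruning, the count of Jung and Lee can be reduced to its square root for scalar filters. It can be reduced by at most a constant factor when $m\ge n$, and by exactly one variable when $n\ge3$ and the filters are sufficiently wide.

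## Appendix A. Proof of Proposition 3.3 and Theorem 3.2(2)

Fix an $\epsilon$-lift $(f,K)$ as in the theorem, and put
$$N=sm,\qquad\eta=(4dnm)^{-2},\qquad M=2(k+rm+1).$$
We identify $H_T$ with $\mathbb R^N$, and write $Y_{T^c}$ for the rows of $Y$ outside $T$. We use two published inequalities.

- **Chardin [13].** On a complex algebraic set $E$ of pure dimension $\delta$, the polynomials of degree at most $\tau$ span a space of dimension at most $\deg E\cdot\binom{\tau+\delta}{\tau}$. Here $\deg E$ is the sum of the degrees of the components.
- **Kellogg [14].** If a real homogeneous polynomial of degree $t$ has absolute value at most $1$ on the unit sphere, its gradient has norm at most $t$ there.

### A.1 A stable dimension count

Call a random unit vector $\Phi\in\mathbb R^\Delta$ *isotropic* if $\mathbb E\,\Phi\Phi^\top=I/\Delta$.

**Lemma A.1.** *If an isotropic $\Phi$ is within distance $1/2$ of a subspace $\mathcal S$ with probability $\mu$, then $\dim\mathcal S\ge\frac34\mu\Delta$.*

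*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Then $\dim\mathcal S/\Delta=\mathbb E\|\Pi\Phi\|^2\ge\frac34\mu$. ∎

The homogeneous polynomials of degree $t$ on $\mathbb R^N$ form a space of dimension $P_t=\binom{N+t-1}{t}$. Choose a basis that is orthonormal for the uniform probability measure on the unit sphere. Let $\phi_t:\mathbb R^N\to\mathbb R^{P_t}$ list this basis, divided by $\sqrt{P_t}$.

Rotation invariance gives $\|\phi_t(x)\|=\|x\|^t$. Thus $\phi_t(x)$ is isotropic when $x$ is uniform on the sphere. Apply Kellogg's inequality to $\langle u,\phi_t\rangle$ for unit vectors $u$, and integrate along a segment. This gives
$$\|\phi_t(x')-\phi_t(x)\|\le(1+\eta)^t-1\qquad\text{if }\|x\|=1,\ \|x'-x\|\le\eta.\tag{A1}$$

### A.2 Reducing the number of equations

**Lemma A.2.** *There are real linear combinations $g=(g_1,\dots,g_M)$ of the equations $f$ and an algebraic set $E\subseteq\mathbb C^{nm+k}$ such that $\{g=0\}\subseteq\{f=0\}\cup E$. The set $E$ is empty, or has pure dimension $N-1-M/2$ and degree at most $d^M$.*

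*Proof.* Suppose that $g_1,\dots,g_j$ have been chosen, and that every component of their complex zero set not contained in $\{f=0\}$ has codimension $j$. The real combinations of $f$ vanishing on one such component form a proper subspace. We can therefore choose $g_{j+1}$ that vanishes identically on none of these finitely many components. The same property then holds for $j+1$.

Let $E$ be the union of these components at step $M$. Its dimension is $nm+k-M=N-1-M/2$, and Bézout's inequality bounds its degree. ∎

Fix $T$ with $|T|=r$. Call a unit vector $W\in H_T$ *good* if

- (a) every filter outside $T$ has norm greater than $2\eta$, and
- (b) no real point $(Y,z)\in E$ satisfies $\|Y-W\|\le\eta$.

**Lemma A.3.** *A uniform unit vector in $H_T$ is good with probability at least $2/3$.*

*Proof.* A coordinate of a uniform unit vector in $\mathbb R^N$ has absolute value at most $u<1$ with probability at most $u\sqrt N$. Hence (a) fails with probability at most $2s\eta\sqrt N\le1/32$.

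For (b), assume that $E$ is nonempty and put $\tau=4d^2N$. Let $\mathcal S$ be the span of $\phi_\tau(Y_{T^c})$ over the real points $(Y,z)\in E$. By Chardin's inequality,
$$\dim\mathcal S\le d^M\binom{\tau+N-1-M/2}{\tau}\le d^M(N/\tau)^{M/2}P_\tau=4^{-M/2}P_\tau\le P_\tau/16.$$
If (b) fails, then (A1) and $\tau\eta\le1/4$ put $\phi_\tau(W_{T^c})$ within $e^{1/4}-1<1/2$ of $\mathcal S$. By Lemma A.1, this has probability at most $1/12$. ∎

### A.3 Reaching the normal directions

**Lemma A.4.** *Let $W\in H_T$ be good. Let $\Xi\in\mathbb R^{n\times m}$ have unit rows in $T$ and zero rows elsewhere. There are $W'$, $z$ and $\lambda\in\mathbb R^M$ such that $\|W'-W\|\le\eta$ and*
$$\Xi'=\sum_{j=1}^M\lambda_j\nabla_Wg_j(W',z)\quad\text{satisfies}\quad\|\Xi'-\Xi\|\le\eta.$$

*Proof.* Fix a witness $z$ for $W$. Suppose that $\|Y-W\|\le\eta$ and $g(Y,z)=0$. By (b), we have $f(Y,z)=0$, so $Y$ is within $\epsilon$ of a point of $X_r$. That point is within $2\eta$ of $W$. By (a), its filters outside $T$ are nonzero, so it belongs to $H_T$. Since $\Xi\perp H_T$,
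$$\langle\Xi,Y\rangle\le\sqrt r\,\epsilon<\eta^2/2.\tag{A2}$$

On the ball $\|Y-W\|\le\eta$, consider
$$\psi(Y)=\rho\|g(Y,z)\|^2+\tfrac12\|Y-W\|^2-\langle\Xi,Y\rangle.$$
We have $\psi(W)=0$. By (A2), $g(\cdot,z)$ has no zero on the compact part of the boundary sphere where $\langle\Xi,Y\rangle\ge\eta^2/2$. Hence $\psi>0$ on the whole boundary when $\rho$ is large.

A minimizer $W'$ is therefore interior. With $\lambda_j=2\rho g_j(W',z)$, stationarity reads $\Xi'=\Xi-(W'-W)$. ∎

### A.4 Proof of Proposition 3.3

For matrices $Y,\Theta\in\mathbb R^{n\times m}$, let $\Theta_i$ denote row $i$ of $\Theta$, and define
$$\Phi(Y,\Theta)=\bigoplus_{|T|=r}\Big(\phi_s(Y_{T^c})\otimes\bigotimes_{i\in T}\Theta_i\Big)\in\mathbb R^\Delta,\qquad\Delta=\binom nr m^rP_s.$$
Let $\mathcal S$ be the span of the values of the polynomial map
$$(Y,z,\lambda)\longmapsto\Phi\Big(Y,\ \sum_j\lambda_j\nabla_Wg_j(Y,z)\Big).\tag{A3}$$

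**Lower bound on $\dim\mathcal S$.** Choose $T$ uniformly, and choose $W$ uniformly on the unit sphere of $H_T$. Choose the rows of $\Xi$ in $T$ as independent uniform unit vectors, and set its other rows to zero. Only block $T$ of $\Phi(W,\Xi)$ is nonzero. That block is a tensor product of independent isotropic vectors, so $\Phi(W,\Xi)$ is isotropic.

Suppose that $W$ is good, and take $W',\Xi'$ from Lemma A.4. Then $\Phi(W',\Xi')\in\mathcal S$. By (A1), its block $T$ differs from that of $\Phi(W,\Xi)$ by at most $(1+\eta)^n-1$.

A block $T'$ with $|T'\setminus T|=j\ge1$ has norm at most $(1+\eta)^n\eta^j$, and there are at most $(rs)^j$ such blocks. Since $n\eta\le1/128$ and $rs\eta\le1/256$,
$$\|\Phi(W',\Xi')-\Phi(W,\Xi)\|\le e^{1/128}-1+e^{1/128}/255<1/2.$$
Lemmas A.1 and A.3 now give
$$\dim\mathcal S\ge\Delta/2\ge\tfrac12(nm/r)^rP_s.\tag{A4}$$

**Upper bound on $\dim\mathcal S$.** The dimension is at most the number of monomials occurring in (A3). Put $y=k/r+6m$ and $q=(d-1)r$. For some $0\le j\le q$, each monomial has degree $r$ in $\lambda$, degree $s+j$ in $Y$, and degree at most $q-j$ in $z$. We count the three factors separately.

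- Since $M+r-1\le2ry$, the number of monomials in $\lambda$ is $\binom{M+r-1}{r}\le(2ey)^r$.
- The number of monomials of degree $s$ in $Y$ is
$$P_s\prod_{i=N}^{nm-1}(1+s/i)\le P_s(1+1/m)^{rm}\le e^rP_s.$$
Each further degree multiplies this number by at most $1+nm/s\le3m$.
- The number of monomials of degree at most $i$ in $z$ is at most
$$y^i\sum_{\gamma\in\mathbb N^k}y^{-|\gamma|}=y^i(1-1/y)^{-k}\le y^ie^{k/(y-1)}\le e^ry^i.$$

As $y\ge6m$, we have $\sum_{j=0}^q(3m)^jy^{q-j}\le2y^q$. Altogether,
$$\dim\mathcal S\le2P_s(2e^3y^d)^r.$$
Comparing with (A4) and taking $r$th roots gives $nm/r\le8e^3y^d\le161y^d$. ∎

### A.5 Proof of Theorem 3.2(2)

The distance to $X_r$ is the norm of what remains after deleting the $s$ largest filters. It is unchanged by padding with zero rows or columns. Setting rows and columns to zero therefore turns our lift into an $\epsilon$-lift with parameters $(s+r',m',r')$, for any $1\le r'\le r$ and $1\le m'\le m$. Proposition 3.3 applies to each of these.

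Put $\nu=n/r$ and $A=161\cdot12^d$. Suppose first that $\nu\ge A$. Take $r'=r$ and $m'=\min\{m,\lfloor(\nu/A)^{1/(d-1)}\rfloor\}$. Then $(\nu m'/161)^{1/d}\ge12m'$, so Proposition 3.3 gives
$$k/r\ \ge\ \tfrac12(\nu m'/161)^{1/d}\ \ge\ 6m'.$$
If $m'=m$, then $k/r\ge(\nu m)^{1/d}/26$. Otherwise $k/r\ge3(\nu/A)^{1/(d-1)}$. Either bound suffices.

Now suppose that $\nu<A$, and note that $\Psi\le n\le2s$. If $s<A$, then $k+1\ge\Psi/(2A)$. Otherwise take $m'=1$ and $r'=\lfloor s/A\rfloor\le r$. The first case applies to this smaller instance and gives $k\ge6r'\ge3s/A\ge\Psi/A$. ∎

## Appendix B. Proof of Theorem 3.4

For the upper bound, use the equations $q(i)F_i=0$ for $i\in[n]$, where $q$ is a variable monic polynomial of degree $s$. This is the locator polynomial of [4], and it has $s$ free coefficients. For $r=1$ we may instead use $DW=0$ with $\operatorname{tr}D=1$.

For the lower bound, setting $r-1$ filters to zero reduces the problem to $r=1$ with $s+1$ filters. So let $n\ge3$, and suppose that $X_1$ has an exact quadratic lift with $k\le n-2$. We derive a contradiction for large $m$.

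### B.1 Conventions

*Bounded* means bounded by a function of $n$ alone. Write $H_i=H_{\{i\}}$, and let $V$ be the real span of the equations. For $f\in V$, let $Q_f$ be its part of degree two in $W$, and let $B_f$ be the associated symmetric bilinear form. Neither depends on $z$.

A *product subspace* has the form $U=U_1\times\dots\times U_n$ with $U_i\subseteq\mathbb R^m$. We also regard $U_i$ as a space of matrices supported on row $i$. Any bounded number of homogeneous linear conditions holds on a product subspace of bounded codimension: impose each condition on each row separately.

Let $\mathbb F\subset\mathbb R$ be a countable field containing the coefficients of the equations. A *generic pair over $H_i$* consists of a matrix $W\in H_i$ whose free entries are algebraically independent over $\mathbb F$, together with a witness $z$. Such pairs exist. We will enlarge $\mathbb F$ finitely many times, which only shrinks this class.

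We use two facts. The first is additivity of transcendence degree, and the second is Castelnuovo's bound (see [15, Corollary 5.4]).

- **(G)** If a point with algebraically independent coordinates over $\mathbb F$ lies in an algebraic set defined over $\mathbb F(\gamma_1,\dots,\gamma_j)$, then that set has codimension at most $j$.
- **(C)** An irreducible complex projective variety of codimension $j$ in its linear span lies on at most $\binom{j+1}2$ linearly independent quadrics of that span.

### B.2 There are few quadratic parts

Put $h(U)=\dim\{Q_f|_U:f\in V\}$. We first find a product subspace $U$ of bounded codimension with $h(U)\le3\binom{k+1}2$.

Take a generic pair $(W,z)$ over $H_i$. By (G), the complex solutions of $f(\cdot,z)=0$ in $H_i\otimes\mathbb C$ have a component of codimension at most $k$. Its points at infinity contain an irreducible projective variety of codimension at most $k$, on which every $Q_f$ vanishes. By (C), the forms $Q_f$ span at most $\binom{k+1}2$ dimensions on the linear span of this variety. The same bound holds on the real points of that span, which have codimension at most $2k$ in $H_i$.

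Choose $U$ so that $U\cap H_i$ lies in this real subspace for $i=1,2,3$. Any two factors of $U$ lie together in one of $H_1,H_2,H_3$. A quadratic form on $U$ is therefore determined by these three restrictions, and the claim follows.

### B.3 Two kinds of filters

Let $U$ be a product subspace with bounded codimension $c$ and with $h=h(U)\le3\binom{k+1}2$. Write $W=\pi W+a$, where $\pi$ is the orthogonal projection onto $U$. Let $V_0=\{f\in V:Q_f|_U=0\}$, and choose a complement $V_1$ with basis $g_1,\dots,g_h$. Enlarge $\mathbb F$ so that all these objects are defined over it.

For $v\in U$, the directional derivative has the form
$$\partial_vf(W,z)=2B_f(\pi W,v)+\ell_{f,v}(z,a),$$
where $\ell_{f,v}$ is affine in $(z,a)$ and bilinear in $(f,v)$. For $f\in V_0$,
$$f(W+v,z)=f(W,z)+\ell_{f,v}(z,a).\tag{B1}$$

There is a product subspace $U'\subseteq U$ of bounded codimension such that

- (i) $\ell_{g,v}\equiv0$ for all $g\in V_1$ and $v\in U'$;
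- (ii) for $f\in V_0$ and $v\in U'_j$, the function $\ell_{f,v}$ vanishes at every generic pair over $H_i$ with $i\ne j$.

Indeed, (i) consists of at most $h(1+k+c)$ linear conditions on $v$. For (ii), fix a generic pair over $H_i$. By (B1), the set
$$\{Y\in H_i:\ Y-\pi Y=a,\ \ f(Y,z)=0\text{ for all }f\in V_0\}$$
is an affine subspace through $W$. Its directions are the $v\in U\cap H_i$ with $\ell_{f,v}(z,a)=0$ for all $f\in V_0$. It is defined over $\mathbb F(z,a)$, so by (G) it has codimension at most $k+c$ in $H_i$. Each pair thus imposes a bounded number of conditions on $v$. Finally, at most $1+k+c$ pairs suffice to span the vectors $(1,z,a)$ of all generic pairs over $H_i$. This proves (ii).

Enlarge $\mathbb F$ so that $U'$ is defined over it. Call $j$ *linear* if some $\ell_{f,v}$, with $f\in V_0$ and $v\in U'_j$, is nonzero at some generic pair over $H_j$. Let $J$ be the set of linear indices.

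For each $j\in J$, fix such a function $\ell_j$ and such a pair $\omega_j$. By bilinearity we can take $\ell_j$ with coefficients in $\mathbb F$. By (ii), $\ell_j$ vanishes at all generic pairs over the other $H_i$.

**Lemma B.1.** *There is $j_0\in[n]$ such that the parts linear in $z$ of the functions $\ell_j$, $j\in J\setminus\{j_0\}$, are linearly independent.*

*Proof.* Otherwise, for $i=1,2$ there is a nontrivial combination $\mu_i=\sum_{j\in J\setminus\{i\}}c_{ij}\ell_j$ over $\mathbb F$ that does not involve $z$. It is nonzero, because $\mu_i(\omega_j)=c_{ij}\ell_j(\omega_j)$ for $j\in J\setminus\{i\}$. It vanishes at a generic point of $H_i$, and hence on all of $H_i$. So $\mu_i$ is a nonzero linear function of $F_i$ alone.

At a generic pair over $H_3$, the values of $\mu_1$ and $\mu_2$ are therefore algebraically independent over $\mathbb F$. But by (ii), both are $\mathbb F$-multiples of the value of $\ell_3$, or both are zero if $3\notin J$. This is a contradiction. ∎

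**Lemma B.2.** *If $m$ is sufficiently large, there are a product subspace $U''\subseteq U'$ of bounded codimension and nonzero equations $g^{(j)}\in V_1$, for $j\notin J$, such that $Q_{g^{(j)}}|_{U''}$ depends only on filter $j$.*

*Proof.* Fix $j\notin J$ and a generic pair $(W,z)$ over $H_j$. By (ii), the definition of $J$ and (B1), every equation in $V_0$ holds on $(W+U')\times\{z\}$.

Suppose that the differentials of $g_1,\dots,g_h$ along $U'$ are independent at $(W,z)$. Then the solutions in $W+U'$ form a manifold of codimension $h$ near $W$. They all have witness $z$, so they lie in $X_1$. The filters of $W$ other than $F_j$ are nonzero, so the nearby solutions lie in $H_j$. This forces $\dim U'_j\le h$, which fails for large $m$.

Hence some nonzero $g^{(j)}=\sum_l\gamma_lg_l$ has zero differential along $U'$ at $(W,z)$. By (i), the subspace
$$R_j=\{x\in U\cap H_j:\ B_{g^{(j)}}(x,v)=0\text{ for all }v\in U'\}$$
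contains $\pi W$. This point is generic in $U\cap H_j$ over $\mathbb F$, and $R_j$ is defined over $\mathbb F(\gamma_1,\dots,\gamma_h)$. By (G), $R_j$ has codimension at most $h$ in $U\cap H_j$.

Choose $U''\subseteq U'$ with $U''\cap H_j\subseteq R_j$ for every $j\notin J$. On $U''$, the form $B_{g^{(j)}}$ then vanishes whenever one of its arguments has zero $j$th row. ∎

If some $Q_{g^{(j)}}$ vanishes on $U''$, then $h(U'')<h(U)$, and we restart Section B.3 with $U''$ in place of $U$. This can happen at most $3\binom{k+1}2$ times. All codimensions therefore remain bounded, and one threshold $m_0(n)$ serves for every round.

We may thus assume that, for every $j\notin J$, there is $v_j\in U''_j$ with $Q_{g^{(j)}}(v_j)\ne0$.

### B.4 Adding the two costs

Enlarge $\mathbb F$ to contain the coefficients of all $g^{(j)}$ and $v_j$. Take $j_0$ from Lemma B.1, and put $I=[n]\setminus(J\cup\{j_0\})$. For a generic pair $(W,z)$ over $H_{j_0}$, write
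$$W=w+\sum_{j\in I}t_jv_j,$$
where $w$ lies in a complement of the span of these $v_j$ in $H_{j_0}$, defined over $\mathbb F$. The numbers $t_j$ are algebraically independent over $\mathbb F(w)$, and $a=w-\pi w$.

By Lemma B.2, for $j\in I$ the equation $g^{(j)}(W,z)=0$ expresses $t_j^2$ as an affine function of $t$ with coefficients in $\mathbb F(w,z)$. Repeated substitution reduces every polynomial in $t$ to a multilinear one. Hence $\mathbb F(w,z)[t]$ is finite-dimensional over $\mathbb F(w,z)$, and every $t_j$ is algebraic over that field. It follows that
$$\operatorname{trdeg}_{\mathbb F(w)}\mathbb F(w,z)\ge|I|.$$

On the other hand, (ii) gives $\ell_j(z,a)=0$ for all $j\in J\setminus\{j_0\}$. By Lemma B.1, these are independent affine equations for $z$ over $\mathbb F(w)$. Therefore
$$\operatorname{trdeg}_{\mathbb F(w)}\mathbb F(w,z)\le k-|J\setminus\{j_0\}|.$$

Together these give $k\ge|I|+|J\setminus\{j_0\}|=n-1$, contradicting $k\le n-2$. ∎
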